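# Sublogarithmic privacy cost for distance-sensitive set representations of fixed radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large the privacy parameter $\varepsilon$ must be for a differentially private representation of at most $k$ points of $\{0,1\}^d$ to decide, with error $\alpha\le1/3$, whether a query is within distance $r$ of the set or farther than $cr$. Cesaretti obtained $\varepsilon=\Theta(\log(k/\alpha))$ for $r=O(c\log(k/\alpha))$ and $c$ bounded away from 1, and asked whether this cost is necessary. For every fixed $r$ we give a purely private representation with
$$\varepsilon=O\big(\log^{1-2^{-r}}(k/\alpha)\,\log^{2^{-r}}(1/\alpha)\big)$$
that works even for $c=1$. It uses $O(k\varepsilon)$ bits, not counting public random hash functions. In high dimension both bounds are optimal when $cr<r+2$, even if a small constant $\delta$ is allowed. For fixed $r$ and $c$ with $cr\ge3r-2$, the optimal exponent is $r/(r+1)$, and our bounds match up to a factor $O((\log\log k)^{1/(r+1)})$. At radius one and constant error, the optimal privacy parameter is $\Theta(\sqrt{\log k})$. For $r\ge\ln k$ and fixed $c>1$ it is $\Theta(\log(k/\alpha))$.

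**Keywords**

differential privacy, distance-sensitive filters, set representations, privacy-utility lower bounds

## 1. Introduction

A private set representation is a compact, differentially private (DP) encoding of a set $S$ from which membership queries can be answered. Patel et al. [2] settled the exact version of this problem: error $\alpha$ costs a privacy parameter of about $\ln(1/\alpha)$, whatever the size $k$ of the set.

Cesaretti [1] introduced the distance-sensitive version, the *DPDS-representation*. It must accept queries within Hamming distance $r$ of $S$ and reject those farther than $cr$. The main result of [1] (Theorem 5.5) assumes $r=O(c\log(k/\alpha))$ and $c$ bounded away from 1. It gives $(\varepsilon,\delta)$-DP with $\varepsilon=\Theta(\log(k/\alpha))$, a dominant space term of $\Theta(k\log(k/\alpha))$ bits, and a decoder that tests $\mathrm{poly}(k/\alpha)$ candidates. That paper asks whether the dependence on $k$ is necessary, whether a gap $c>1$ allows a better tradeoff than $c=1$, and how much space is needed.

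**Our contribution** Write $L=\ln(k/\alpha)$, $a=\ln(1/\alpha)$, $\bar a=a+\ln L$, and
$$\Lambda=L^{1-2^{-r}}a^{2^{-r}},\qquad \Gamma=L^{\frac r{r+1}}a^{\frac1{r+1}},\qquad \bar\Gamma=L^{\frac r{r+1}}\bar a^{\frac1{r+1}}.$$
We prove the following bounds on the best possible $\varepsilon$, for fixed $c$ and $\alpha\le1/3$. The upper bounds have $\delta=0$ and hold in every dimension. The lower bounds hold in sufficiently high dimension and allow a small constant $\delta$.

| Regime | Upper bound | Lower bound |
|---|---|---|
| fixed $r$, $cr<r+2$ | $O(\Lambda)$ | $\Omega(\Lambda)$ |
| fixed $r$, $r+2\le cr<3r-2$ | $O(\Lambda)$ | $\Omega(\Gamma)$ |
| fixed $r$, $cr\ge3r-2$ | $O(\bar\Gamma)$ | $\Omega(\Gamma)$ |
| $r\ge\ln k$, $c>1$ | $O(L)$ | $\Omega(L)$ |

In the first three rows the same bounds hold for the number of bits per element. At fixed radius, the logarithmic cost in [1] is therefore avoidable whenever $\alpha=k^{-o(1)}$, although some dependence on $k$ remains.

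For $r=1$ we have $\Lambda=\Gamma$, so the answer is $\Theta(\sqrt{La})$ for every $c$. For $r\ge2$ a large enough gap provably helps. For example, at $r=2$ and constant error the exponent of $\log k$ is $3/4$ for $c<2$ and $2/3$ for $c\ge2$. The second row, where the exponent remains open, occurs only for $r\ge3$ and $1<c<3$.

The decoder of [1] guesses every discrepancy between the query and its near neighbor. We divide this work between the encoder and the decoder. The encoder first publishes frequent patterns of $S$, at constant privacy cost. The decoder guesses the discrepancies that these patterns make predictable. An element has few unpredictable positions, so the encoder can afford to store copies of it with those positions removed.

**Organisation** Section 2 discusses earlier work and Section 3 collects standard tools. Section 4 gives the constructions, which Section 5 analyses. Section 6 proves the lower bounds, and Section 7 lists the remaining questions.

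## 2. Related work

### 2.1. Distance-sensitive and private filters

Kirsch and Mitzenmacher [3] introduced distance-sensitive filters, and Goswami et al. [4] built them without false negatives. To guarantee small error on each query, the signatures of [4] are long enough for a union bound over the whole set, which takes $\Omega(\log(k/\alpha))$ bits per element. Alaggan et al. [5] made Bloom filters private by flipping bits, and Patel et al. [2] obtained the optimal tradeoff for exact membership. The construction of [1] applies the mechanism of [2] to the signatures of [4] and searches a ball of signatures at query time. We use this idea as a subroutine on small buckets (Lemma 4.3).

### 2.2. Private near neighbor counting

Andoni et al. [6] and Aumüller et al. [7] privately count the points near a query in high dimension. At constant $\varepsilon$ their additive error is a power of $k$. Our problem is to distinguish a count of zero from a count of one, at the least possible $\varepsilon$.

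### 2.3. Sources of our techniques

Our first step hashes points into clusters by bit sampling [8] and recenters each cluster. Recentering comes from data-dependent hashing [9], and Nissim and Stemmer [10] used hashing to locate clusters privately. Our trie construction follows the errata trees of Cole, Gottlieb and Lewenstein [11], which duplicate a string only at its light edges. Bernardini et al. [12] construct private tries for substring counting.

Section 6.3 uses a finite version of the Aldous–Hoover representation of exchangeable arrays [13]; see [14] for other finite versions. We prove what we need by the entropy telescoping used in correlation rounding [15]. Section 6.4 uses low-degree approximation in the manner of [16].

### 2.4. Positioning of our work

To our knowledge, the best previous bounds on $\varepsilon$ in high dimension were the $O(\log(k/\alpha))$ of [1] and the $\Omega(\log(1/\alpha))$ inherited from exact membership. We improve both. At fixed radius and constant error, our representations are also smaller than the non-private filters of [4], although ours have false negatives, as privacy requires.

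## 3. Preliminaries

Throughout, $k\ge2$, $0<\alpha\le1/3$, $r\ge1$ is an integer, and $D$ is Hamming distance. Put $Q=L/\alpha=e^{\bar a}$ and $\lambda=L/a$. Note that $\bar a\le2L$ and $\bar a=O(\sqrt{La})$. Implicit constants may depend on $c$, and on $r$ when $r$ is fixed.

As in [2], hash functions are public and fully random, and we count them separately from the encoding. Running times assume exact sampling from standard distributions.

### 3.1. Differential privacy

**Definition 3.1** ([17])**.** *An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in\mathcal R]\le e^\varepsilon\Pr[\mathcal M(S')\in\mathcal R]+\delta$ for every event $\mathcal R$ and all inputs with $|S\triangle S'|=1$. It is $\varepsilon$-DP if $\delta=0$.*

Public randomness counts as part of the output. Privacy parameters add under adaptive composition.

Our encoders run in steps. We say that an element *supplies* items to a step if those items are determined by the element, the public randomness, and the outputs of earlier steps.

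### 3.2. Three standard tools

The first tool is a Bloom filter with flipped bits [5].

**Lemma 3.2** (Filter)**.** *Suppose each of at most $k$ elements supplies at most $W$ keys, and let $t\ge1$. There is an $O(Wt)$-DP encoding of $O(kWt)$ bits that decides whether any fixed key was supplied, with error at most $e^{-t}$.*

*Proof.* Use $\lceil8t\rceil$ arrays of $8kW$ bits. Hash each key independently into each array and set that bit. Then flip every bit with probability $1/8$. Each array answers wrongly with probability at most $1/4$, so Hoeffding's inequality bounds the error of the majority by $e^{-t}$. One element affects at most $W\lceil8t\rceil$ bits, each at privacy cost $\ln7$. □

The second is the thresholded histogram [18].

**Lemma 3.3** (Frequent items)**.** *Suppose each of at most $k$ elements supplies at most $W$ items of $B$ bits, and let $\tau\ge WL(B+\bar a)$. There is a $(1/L)$-DP algorithm that outputs a list of at most $kW/\tau$ items. With probability at least $1-\alpha/L$ the list is* accurate*: it contains every item supplied at least $3\tau$ times and none supplied fewer than $\tau$ times.*

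*Proof.* Add Laplace noise of scale $WL$ to all $2^B$ counts and list the items whose noisy count is at least $2\tau$. If the list is too long, output the empty list. All noise values have magnitude below $\tau$, except with probability $2^Be^{-\tau/(WL)}\le\alpha/L$. □

Items of count zero need not be enumerated, since one can sample how many pass the threshold and then which ones [18]. We will always have $W,B\le Q^{O(1)}$. Unless stated otherwise, $\tau$ is a sufficiently large power of $Q$, chosen separately for each construction. A list, together with $Q^{O(1)}$ bits of index per item, then occupies at most $k/L$ bits.

The third tool is a signature of the kind used in [4]. The *parity signature* $\sigma$ of length $m$ assigns each coordinate to one of $m$ cells at random and records the parity of each cell. It never increases distances.

**Lemma 3.4** (Parity signature)**.** *If $D(x,y)>h$ for an integer $h\ge0$, then $\Pr[D(\sigma(x),\sigma(y))\le h]\le3(h+1)^2/m$.*

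*Proof.* Fix the cells of all but $h+1$ of the differing coordinates, and let $z$ be the resulting parity vector. If $z$ has weight above $2h+1$, the final distance exceeds $h$. Otherwise, except with probability $(h+1)(3h+1)/m$, the remaining coordinates fall in distinct cells outside the support of $z$. The distance then again exceeds $h$. □

## 4. The DPDS-representations

We first map strings privately to small sets. On these sets we build two representations. The *trie representation* separates distance at most $r$ from distance above $r$. The *block representation* separates distance at most $r$ from distance above $3r-2$.

### 4.1. Setup

**Definition 4.1** (DPDS-representation [1])**.** *A pair* (Encode, Decode) *is an $(r,c,\alpha,\varepsilon,\delta)$-DPDS-representation if, on sets $S\subseteq\{0,1\}^d$ of size at most $k$:*

1. *Each query $u$ with $D(u,S)\le r$ is accepted, and each with $D(u,S)>cr$ is rejected, with probability at least $1-\alpha$.*
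2. Encode *is $(\varepsilon,\delta)$-DP.*

As in [2], $k$ is an upper bound on the size, since neighboring sets have different sizes. A union bound gives the multi-query guarantee in the definition of [1].

It suffices to achieve error $O(\alpha)$, because dividing $\alpha$ by a constant changes $L$, $a$ and $\bar a$ only by constant factors.

### 4.2. Sparsification and bucket tables

**Lemma 4.2** (Private sparsification)**.** *Fix an integer $h\ge r$. There is a $(1/L)$-DP algorithm whose $O(k)$-bit output defines a map $\varphi$ from $\{0,1\}^d$ to sets of at most $R=Q^{O(1)}$ symbols, from an ordered alphabet of size $(k/\alpha)^{O(1)}$. For every $S$ and $u$, the following hold with probability $1-O(\alpha)$.*

*(i) If $D(u,S)\le r$, then $|\varphi(u)\triangle\varphi(x)|\le r$ for some $x\in S$.*

*(ii) If $D(u,S)>h$, then $|\varphi(u)\triangle\varphi(x)|>h$ for all $x\in S$.*

*Evaluating $\varphi$ takes time $O(d)+\min(d,k/\alpha)\,Q^{O(1)}$.*

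*Proof.* If $d>k/\alpha$, first apply a parity signature of length $\lceil k/\alpha\rceil$. By Lemma 3.4 this costs error $O(\alpha)$. We may thus assume $d\le\lceil k/\alpha\rceil$, with $S$ now a multiset.

*Labels.* Sample each coordinate with probability $\alpha$. The *label* of a string is a random hash of its sampled bits into $\lceil k/\alpha\rceil$ values. Let $\mathcal C$ be the multiset of points of $S$ that have the label of $u$.

A fixed point within distance $r$ of $u$ lies in $\mathcal C$ with probability at least $1-r\alpha$. A point farther than $R_0=\lceil L/\alpha\rceil$ does so with probability at most $e^{-\alpha R_0}+\alpha/k\le2\alpha/k$. We may therefore assume that all of $\mathcal C$ is within distance $R_0$ of $u$.

*The map.* Split the coordinates at random into $g=\lceil R_0^2/\alpha\rceil$ groups $G_1,\dots,G_g$. We use BCH syndromes. These are linear maps $\mathrm{syn}$ to $O(R_0L)$ bits from which any vector of weight at most $2R_0$ can be recovered in time $\mathrm{poly}(R_0,L)$ [19]. A point $x$ with label $b$ supplies the items $(b,j,\mathrm{syn}(x|_{G_j}))$, for $j\le g$, to Lemma 3.3. The resulting list is the only output.

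Call $b$ *centered* if the list has an item $(b,j,s_j)$ for every $j$, and use the first such item. For a string $y$ with label $b$, the set $\varphi(y)$ consists of $h+1$ tag symbols specific to $b$, together with the following.

- If $b$ is centered, include for each $j$ the support of the vector on $G_j$ that has weight at most $2R_0$ and syndrome $\mathrm{syn}(y|_{G_j})+s_j$, if there is one.
- Otherwise, include the support of a fresh parity signature of $y$ of length $\lceil\tau/\alpha\rceil$.

The size and time bounds follow. The tags separate strings with different labels, so it remains to treat $\mathcal C$. Assume the list is accurate.

*Correctness.* Suppose the label of $u$ is centered. Each $s_j$ was supplied by some $x_j\in\mathcal C$. For every $y\in\mathcal C\cup\{u\}$, the recovered vector is then $(y\oplus x_j)|_{G_j}$. Hence $\varphi$ preserves all distances on $\mathcal C\cup\{u\}$.

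If the label is not centered and $|\mathcal C|<12\tau$, Lemma 3.4 and a union bound give error $O(\alpha)$.

Finally, we show that the label is likely to be centered when $|\mathcal C|\ge12\tau$. Let $p_i\le1/2$ be the fraction of $\mathcal C$ that disagrees with the majority in coordinate $i$. Comparing with $u$ gives $\sum_ip_i\le R_0$. The sum of $p_ip_{i'}$ over ordered pairs $i\ne i'$ in a common group thus has expectation at most $R_0^2/g\le\alpha$. A group with $s=\sum_{i\in G_j}p_i>3/4$ contributes at least $s^2-s/2>3/16$ to this sum. So with probability at least $1-6\alpha$ there is no such group. In every group, at least a quarter of $\mathcal C$ then agrees with the majority throughout, and the corresponding item is listed. □

From now on we work with the multiset $\varphi(S)$ and the query $U=\varphi(u)$. The distance between two sets is the size of their symmetric difference. We identify a set with the increasing sequence of its elements.

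The next lemma applies the ball expansion of [1] inside buckets.

**Lemma 4.3** (Bucket table)**.** *Suppose each element supplies at most $W$ pairs (name, set). The sets supplied under one name form a* bucket. *For $t\ge a$ there is an $O(Wt)$-DP table of $O(kWt)$ bits with the following property. Fix a set $U$, an integer $\rho\le r$, and at most $e^t$ names whose buckets hold at most $e^t$ distinct sets in total. With $e^{O(t)}$ filter queries and error $O(\alpha)$, the table decides whether one of these sets is within distance $\rho$ of $U$.*

*Proof.* Take a parity signature $\sigma$ of length $m=\lceil e^{2t}\rceil$. For each pair (name, $Y$), store the key (name, $\sigma(Y)$) in a filter of error $\alpha e^{-t}(m+1)^{-r}$. Test every given name with every string within distance $\rho$ of $\sigma(U)$. All tests are correct with probability at least $1-\alpha$. A near set is then found. By Lemma 3.4, some far set in these buckets has a near signature with probability $O(e^t/m)=O(\alpha)$. □

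Every table and filter below uses fresh randomness, and no later step depends on its output.

### 4.3. Encoding and decoding with tries

Apply Lemma 4.2 with $h=r$, and set
$$T_j=L\lambda^{-2^{j-r}}\qquad(0\le j\le r).$$
Thus $T_0=\Lambda$, $T_{r-1}=\sqrt{La}$ and $T_r=a$.

**Encoding** Let $\mathcal Y_0=\varphi(S)$. For $j=0,\dots,r-1$, do the following.

1. Supply all prefixes of the sets in $\mathcal Y_j$ to Lemma 3.3. Let $P_j$ be the trie formed by the empty sequence, the listed sequences, and their prefixes. The *weight* of a node is the number of nodes in its subtree.
2. Call the extension of a node $p$ by a symbol $v$ *easy* if $pv\in P_j$ and the weight of $pv$ is at least $e^{-T_j}$ times that of $p$.
3. The *stem* of $Y\in\mathcal Y_j$ is its shortest prefix outside $P_j$, or $Y$ itself if there is none. A symbol of the stem is *hard* if the extension that appends it is not easy.
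4. Store each $Y\in\mathcal Y_j$ under its stem in a bucket table with parameter $t=\Theta(T_j)$.
5. Let $\mathcal Y_{j+1}$ be the multiset of all $Y\setminus\{v\}$ with $Y\in\mathcal Y_j$ and $v$ hard for $Y$.

Finally, store $\mathcal Y_r$ in a filter of error $\alpha$.

**Decoding** A *candidate* at level $j$ is a sequence that can be built as follows. Start with the empty sequence and scan $U$ in order. Each step copies the next symbol of $U$, skips that symbol, or makes an easy extension in $P_j$. At most $r$ steps are of the last two kinds, and the process may stop at any time.

The decoder accepts if the final filter contains $U$, or if for some $j<r$ table $j$ reports a set within distance $r-j$ of $U$ under a candidate name.

### 4.4. Encoding and decoding with blocks

Apply Lemma 4.2 with $h=3r-2$. Let $T=C\bar\Gamma$ for a large constant $C$, and let $K=(2r+1)\lceil L/T\rceil$. We have $T^2\ge C^2L\bar a/2$, $T\ge C\bar a/2$ and $\ln(R+1)=O(\bar a)$. We can therefore choose $C$ so that
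$$(R+1)^{6K}\le e^T/2.\tag{1}$$

Pad each set with blanks to a string of length $R$. For $F\subseteq[R]$, let $X^F$ be $X$ with the positions in $F$ replaced by stars. Given a partition of $[R]$ into intervals, a *mask* is a union $F$ of at most $r$ parts, at most $r-1$ of which are singletons. Write $F^\circ$ for the union of those singleton parts.

**Encoding** The encoder fills two bucket tables and a filter. Table $\mathcal A$ has parameter $\Theta(\bar a)$, table $\mathcal B$ has parameter $\Theta(T)$, and the filter has error $\alpha$. Initially all members of $\varphi(S)$ are *active*. Round $i=1,\dots,\lfloor\log_2k\rfloor+1$ proceeds as follows.

1. Each active $X$ supplies $X^F$ for every union $F$ of at most $2r$ intervals. Lemma 3.3 is run twice, giving a list $\mathcal H_i$ with threshold $\tau$ and a list $\mathcal H'_i$ with threshold $\tau'=3\tau e^{3rT}$.
2. A partition into at most $2K$ intervals is *good* for $X$ if, for every mask $F$ and every set $E$ of at most $r$ positions,
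$$X^{F\cup E}\notin\mathcal H'_i\quad\text{or}\quad X^{F^\circ\cup E}\in\mathcal H_i.\tag{2}$$
Each active $X$ that has a good partition takes the first one, performs steps 3 and 4, and becomes inactive.
3. If $X^F\notin\mathcal H_i$ for every mask $F$, store $X$ in $\mathcal A$ under $(i,X^F)$ for every mask $F$. Otherwise, take the first mask with $X^F\in\mathcal H_i$ and store $X$ in $\mathcal B$ under the single name $(i,X^F)$.
4. For each choice of $r$ singleton parts, store in the filter the set obtained from $X$ by deleting its symbols at those positions.

**Decoding** A *template* is a string $V$ of length $R$ obtained from $U$ by deleting $j$ symbols, inserting $j'$ stars and padding with blanks, where $j+j'\le r$. Let $E(V)$ be the set of its star positions. The decoder tries all rounds $i$, all templates $V$, and all unions $F$ of at most $r$ intervals. It accepts in any of four cases.

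(a) The filter contains $U$.

(b) $V^G\in\mathcal H_i$ for some set $G$ of at most $r-1$ positions.

(c) Table $\mathcal A$ reports a set within distance $r$ of $U$ under the names $(i,V^F)$ with $F\supseteq E(V)$ and $V^F\notin\mathcal H_i$.

(d) Table $\mathcal B$ reports such a set under the names $(i,Z)$, where $Z\in\mathcal H_i$ has star set $F$ and $Z^{E(V)}=V^F\notin\mathcal H'_i$.

Each table is queried once, with all of its names together.

## 5. Analysis

### 5.1. Error probability

Fix $S$ and $u$. There are $O(L)$ lists. With probability $1-O(\alpha)$, all of them are accurate and the conclusions of Lemma 4.2 hold. We assume this throughout the subsection.

**Theorem 5.1** (Error of the trie representation)**.** *With probability $1-O(\alpha)$, the trie decoder accepts if $D(u,S)\le r$ and rejects otherwise.*

*Proof.* A node has at most $e^{T_j}$ easy extensions. The number of candidates at level $j<r$ is thus at most $Q^{O(1)}e^{rT_j}=e^{O(T_j)}$, since $\bar a=O(T_{r-1})$. A bucket whose name is outside $P_j$ holds fewer than $3\tau$ sets, by accuracy. A bucket whose name is in $P_j$ can hold only the set equal to that name. So Lemma 4.3 applies, and we may assume that all tables and the filter answer correctly.

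*False positives.* A member of $\mathcal Y_j$ is at distance $j$ from a member of $\varphi(S)$. Acceptance therefore implies that $U$ is within distance $r$ of $\varphi(S)$.

*False negatives.* Start with $Y_0\in\mathcal Y_0$ within distance $r$ of $U$. Suppose $j<r$ and $Y_j\in\mathcal Y_j$ is within distance $r-j$ of $U$.

If every hard symbol of $Y_j$ belongs to $U$, then its stem is a candidate. To build it, copy the common symbols, skip those of $U\setminus Y_j$, and append the missing ones by easy extensions. Table $j$ then accepts.

Otherwise, deleting a hard symbol that is not in $U$ gives $Y_{j+1}\in\mathcal Y_{j+1}$ within distance $r-j-1$ of $U$. If we reach level $r$, then $Y_r=U$ and the filter accepts. □

For the block representation we must show that every string eventually becomes inactive. In a given round, let $N_F(X)$ be the number of active strings $Y$ with $Y^F=X^F$.

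**Lemma 5.2** (Interval partition)**.** *At least half of the active strings $X$ have a partition into at most $2K$ intervals such that*
$$N_{F\cup E}(X)\le e^{3rT}N_{F^\circ\cup E}(X)$$
*for every mask $F$ and every $E$ with $|E|\le r$.*

*Proof.* Let $X$ be a uniformly random active string. Let $\mu(J)$ be the fraction of active strings that agree with $X$ on $J$, and put
$$s(I\mid J)=\ln\frac{\mu(J)}{\mu(I\cup J)}.$$
This quantity obeys the chain rule, and $s(I\mid\emptyset)\le\ln k$.

Let $J\subseteq J'$ and $I\cap J'=\emptyset$. Given the symbols $X_{J'}$, the expectation of $e^{s(I\mid J')-s(I\mid J)}$ is at most $\sum_v\Pr[X_I=v\mid X_J]=1$. By Markov's inequality,
$$s(I\mid J')\le s(I\mid J)+T\tag{3}$$
fails with probability at most $e^{-T}$. By (1), at least half of the strings satisfy (3) for all such $I,J,J'$ that are unions of at most $K$ intervals. Fix one of these strings.

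For an interval $I$, let $I^<$ be the set of positions before it. Call $I$ *costly* if some set $B$ of at most $2r$ positions satisfies
$$s(I\setminus B\mid I^<\setminus B)>2T.$$

*There are fewer than $K$ disjoint costly intervals.* Suppose there are $K$. Select the rightmost, discard the at most $2r$ others that meet its set $B$, and repeat. This yields $\ell=\lceil L/T\rceil$ intervals $I_1<\dots<I_\ell$ with $I_i\cap B_j=\emptyset$ for $i<j$. The set $J_j=\bigcup_{i<j}(I_i\setminus B_i)$ is a union of at most $K$ intervals, and it lies in $I_j^<\setminus B_j$. So (3) gives $s(I_j\setminus B_j\mid J_j)>T$. Summing over $j$, the chain rule gives $\ln k>\ell T\ge L$, a contradiction.

*The partition.* Scan from the left, repeatedly taking the shortest costly interval that starts at the current position. Split it into its last position and the rest. When no costly interval starts at the current position, the remainder forms one part. Discard empty parts. There are at most $2K$ parts, and each is a singleton or is not costly.

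*The inequality.* Put $B=F^\circ\cup E$, and let $I_1<\dots<I_m$ be the non-singleton parts of $F$. By the chain rule,
$$\ln\frac{N_{F\cup E}(X)}{N_B(X)}=\sum_{j=1}^m s\big(I_j\setminus B\ \big|\ [R]\setminus(B\cup I_j\cup\dots\cup I_m)\big).$$
The $j$th conditioning set contains $I_j^<\setminus B$ and is a union of at most $2r+1$ intervals. Since $I_j$ is not costly, (3) bounds each of the $m\le r$ terms by $3T$. □

**Theorem 5.3** (Error of the block representation)**.** *With probability $1-O(\alpha)$, the block decoder accepts if $D(u,S)\le r$ and rejects if $D(u,S)>3r-2$.*

*Proof.* The partition of Lemma 5.2 is good. Indeed, $X^{F\cup E}\in\mathcal H'_i$ implies $N_{F\cup E}(X)\ge\tau'$, hence $N_{F^\circ\cup E}(X)\ge3\tau$, hence $X^{F^\circ\cup E}\in\mathcal H_i$. Each round thus at least halves the active multiset, and it is empty at the end.

There are $Q^{O(1)}$ triples $(i,V,F)$. Each bucket in (c) holds fewer than $3\tau$ sets. For a triple in (d), fewer than $3\tau'$ strings active in round $i$ match $V^F$. Every $Z$ used for that triple was supplied by one of these strings, and every set in its bucket is one of them. Lemma 4.3 therefore applies with the stated parameters, and we may assume that both tables and the filter answer correctly.

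*False positives.* Cases (a), (c) and (d) imply that $U$ is within distance $r$ of $\varphi(S)$. In case (b), some $X\in\varphi(S)$ matches $V^G$. Then $|U\setminus X|\le j+|G|$ and $|X\setminus U|\le j'+|G|$. The distance is at most $r+2(r-1)=3r-2$.

*False negatives.* Let $X\in\varphi(S)$ be within distance $r$ of $U$, and let $E$ be the positions of $X\setminus U$. Then $V=X^E$ is a template. Consider the round in which $X$ became inactive, and the partition it chose.

If $E$ consists of $r$ singleton parts, case (a) applies. Otherwise the parts that meet $E$ form a mask. If $X$ was stored in $\mathcal A$, this mask gives case (c). If $X$ was stored in $\mathcal B$ with mask $F$, then (2) gives either case (d) with $Z=X^F$ or case (b) with $G=F^\circ$. □

### 5.2. Differential privacy

**Theorem 5.4** (Differential privacy)**.** *The trie encoder is $O(\Lambda)$-DP and the block encoder is $O(\bar\Gamma)$-DP.*

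*Proof.* Once the earlier outputs are fixed, the items of an element depend on that element alone. The bounds below on their number hold for all earlier outputs, accurate or not, so adaptive composition applies. All the lists together cost $O(1)$.

In the trie encoder, weights along a path of $P_j$ do not increase. They drop by a factor of more than $e^{T_j}$ at each extension inside $P_j$ that is not easy. A set therefore has at most $1+\ln|P_j|/T_j=O(L/T_j)$ hard symbols. One element of $S$ thus produces at most
$$W_j=O\Big(\prod_{i<j}L/T_i\Big)=O\big(\lambda^{(2^j-1)2^{-r}}\big)$$
members of $\mathcal Y_j$. Each level $j\le r$ costs $O(W_jT_j)=O(L\lambda^{-2^{-r}})=O(\Lambda)$.

In the block encoder, an element supplies $O(K^r)$ items to $\mathcal A$ and to the filter, and at most one to $\mathcal B$. The cost is $O(K^r\bar a+T)=O(\bar\Gamma)$. □

### 5.3. Space and complexity

Let $\varepsilon$ denote the relevant bound of Theorem 5.4, so that $Q=e^{O(\varepsilon)}$. Each table or filter takes $O(k)$ bits per unit of its privacy bound, and the lists take $O(k)$ bits in total. The space is therefore $O(k\varepsilon)$.

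We index each trie by its nodes, with their easy extensions, and each $\mathcal H_i$ by the patterns $Z^E$ with $|E|\le r$. After computing $\varphi(u)$, the decoder then runs in time $e^{O(\varepsilon)}$. After computing $\varphi(S)$, the encoder spends $e^{O(\varepsilon)}$ time per element. This includes trying all partitions, of which there are at most $e^T$ by (1).

### 5.4. Main result

**Theorem 5.5** (Main result)**.** *Let $k\ge2$, $d\ge1$ and $0<\alpha\le1/3$. There is an $(r,c,\alpha,\varepsilon,0)$-DPDS-representation using $O(k\varepsilon)$ bits with:*

- *(i) $\varepsilon=O\big(L^{1-2^{-r}}a^{2^{-r}}\big)$, for fixed $r$ and every $c\ge1$;*
- *(ii) $\varepsilon=O\big(L^{r/(r+1)}(a+\ln L)^{1/(r+1)}\big)$, for fixed $r$ and $cr\ge3r-2$;*
- *(iii) $\varepsilon=O(L)$, for fixed $c>1$ and every $r$, with a constant independent of $r$.*

*In (i) and (ii), decoding takes time $O(d)+\min(d,k/\alpha)\,e^{O(\varepsilon)}$, and encoding takes at most $k$ times this bound.*

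*Proof.* Parts (i) and (ii) were proved above.

For (iii) we use the approach of [1] with the signature of Kushilevitz, Ostrovsky and Rabani [20]. Take $m$ parities, each including every coordinate with probability $1/(4r)$. Strings at distance $s$ differ in a given parity with probability $f(s)=\frac12\big(1-(1-\frac1{2r})^s\big)$. Since $(1-\frac1{2r})^r\in[1/2,e^{-1/2}]$, the difference $f(cr)-f(r)$ is at least a positive constant depending only on $c$.

By Hoeffding's inequality, for some $m=O(L)$ the threshold $m(f(r)+f(cr))/2$ classifies any near or far pair with error at most $\alpha/k$. Store the signatures in a filter with $t=m+a$. The decoder tests all strings within the threshold distance of the query's signature. There are at most $2^m$ of them, so the total error is $O(\alpha)$. □

**Comparison with prior work** For fixed $r$ and $\alpha=k^{-o(1)}$, part (i) reduces both the privacy parameter and the bits per element of [1] to $o(\log k)$. It also has $\delta=0$, allows $c=1$, and tests $k^{o(1)}$ keys per query in place of $k^{\Theta(1)}$. In return, our bound on the encoding time is larger by a factor $k^{o(1)}$, and we make no claim that errors on different queries are independent. Part (iii) removes the restriction on the radius.

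## 6. Lower bounds

**Theorem 6.1** (Privacy and space lower bounds)**.** *Fix $r\ge1$ and $c\ge1$. Put $t^*=\Lambda$ if $cr<r+2$, and $t^*=\Gamma$ otherwise. There are constants $C,\delta_0>0$ such that, for $\alpha\le1/3$, $\delta\le\delta_0$ and $d\ge e^{Ct^*}$, every $(r,c,\alpha,\varepsilon,\delta)$-DPDS-representation has $\varepsilon=\Omega(t^*)$ and worst-case size $\Omega(kt^*)$ bits. The size bound holds without privacy and with free public randomness.*

For constant $\alpha$, the dimension required is only $k^{o(1)}$.

### 6.1. The hard distribution

Let $h=\lfloor cr\rfloor$. Taking the majority of a constant number of independent copies, we may assume $\alpha\le\alpha_0$ for a sufficiently small constant $\alpha_0$. We choose $\delta_0$ so that $\delta\le1/4$ afterwards.

We will choose a product $\Omega_0$ of finite alphabets and a density $p$ with
$$|\Omega_0|\le k,\qquad \alpha/|\Omega_0|\le p\le\alpha.$$
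Let $\Omega=[M]\times\Omega_0$, where $M=\lfloor\alpha_0k/(p|\Omega_0|)\rfloor$. Then $n=p|\Omega|$ lies in $[\alpha_0k/2,\alpha_0k]$.

Embed $\Omega$ in the cube as follows. Write the *tag* in $[M]$ in binary, repeating each bit $h+1$ times; this takes $O(L)$ bits. Write a symbol from $[q]$ as a unit vector of length $q$, and a star as the zero vector. Let $x^E$ be $x$ with stars in a set $E$ of non-tag coordinates. If $y\in\Omega$ has the same tag as $x$, then
$$D(x^E,y)=|E|+2\,|\{i\notin E:x_i\ne y_i\}|.\tag{4}$$
If the tags differ, the distance exceeds $cr$.

Form $S$ by including each point of $\Omega$ independently with probability $p$. Let $\omega$ consist of the encoding, the public randomness and the decoder's coins. Let $A(u)\in\{0,1\}$ be the resulting answer to $u$. If $|S|>k$, use a special encoding for which $A\equiv0$.

Under $P_0$, the point $x\in\Omega$ is uniform and independent of all this. Let $P_1$ be $P_0$ conditioned on $x\in S$. By Markov's inequality, $|S\setminus\{x\}|\ge k$ has probability at most $\alpha_0$ under both laws.

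Suppose $|E|\le r$ and at most $\alpha/p$ points of $\Omega$ are within distance $cr$ of $x^E$. The utility guarantee then gives
$$P_0[A(x^E)=1]\le2\alpha,\qquad P_1[A(x^E)=0]\le2\alpha_0.\tag{5}$$

**Lemma 6.2** (Short descriptions)**.** *Let $g(\omega,x)\in[0,1]$. Suppose that, after fixing some randomness independent of $S$, the function $g(\omega,\cdot)$ always belongs to a family of at most $2^b$ functions. Then for $\theta>0$,*
$$\theta\,\mathbb E_1g\le(e^\theta-1)\,\mathbb E_0g+b/n.$$
*In particular, $\mathbb E_1g\le2\,\mathbb E_0g+b/n$.*

*Proof.* For a fixed $f:\Omega\to[0,1]$, let $Z_f=\theta\sum_{y\in S}f(y)-(e^\theta-1)p\sum_{y\in\Omega}f(y)$. Independence and convexity give $\mathbb Ee^{Z_f}\le1$. By Jensen's inequality, the maximum of $Z_f$ over the family has expectation at most $\ln2^b\le b$. Substitute $f=g(\omega,\cdot)$ and divide by $n$. □

Call an event $\mathcal E$ determined by $(\omega,x)$ a *$t$-test* if $P_1[\mathcal E]\ge1/2$ and $P_0[\mathcal E]\le e^{-t}$.

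**Lemma 6.3** (Tests)**.** *If there is a $t$-test with $t\ge6$, then $\varepsilon\ge t/2$ and the size is $\Omega(kt)$.*

*Proof.* Apply privacy to $S\cup\{x\}$ and $S\setminus\{x\}$, and average. This gives
$$\tfrac12\le e^\varepsilon\frac{P_0[\mathcal E]}{1-p}+\delta+\alpha_0.$$
Hence $1/8\le2e^{\varepsilon-t}$, and $\varepsilon\ge t-3$.

If encodings have at most $s$ bits, apply Lemma 6.2 to the indicator of $\mathcal E$, with $b=s+1$ and $\theta=t$. This gives $s+1\ge n(t/2-1)$. Also $s\ge1$, since the decoder distinguishes the empty set from a singleton. □

Let $\lambda_0$ be a large constant. If $\lambda\le\lambda_0$, then $t^*=O(a)$. In that case take $|\Omega_0|=1$ and $p=\alpha$. By (5), the event $A(x)=1$ is an $(a-\ln2)$-test, which proves the theorem.

From now on $\lambda>\lambda_0$, and in particular $\ln k\ge L/2$. Below, $\kappa$ is a small constant chosen before $\lambda_0$.

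### 6.2. Narrow gaps

*Proof of Theorem 6.1 for $cr<r+2$.* Let $w=\lfloor\kappa\lambda^{2^{-r}}\rfloor$, which we may assume is at least 8. For $j=r,\dots,1$, define
$$w_j=w^{2^{j-1}},\qquad t_r=\frac a2,\qquad t_{j-1}=\frac{w_jt_j}8,\qquad q_j=\Big\lceil\frac{w_j\,e^{2w_jt_j}\,q_{j+1}\cdots q_r}{\alpha}\Big\rceil.$$
Take $\Omega_0=\prod_{j=1}^r[q_j]^{w_j}$ and $p=\alpha/(q_1\cdots q_r)$. We call the coordinates of the $j$th factor *group $j$*.

We have $t_j=\Theta(aw^{2^r-2^j})$, so $t_0=\Theta(\Lambda)$. Downward induction gives $\ln q_j=O(w_jt_j)$. Hence $\ln|\Omega_0|=O(aw^{2^r})\le\ln k$ for small $\kappa$, and the dimension is $e^{O(\Lambda)}$.

Call $E$ a *$j$-transversal* if it consists of one coordinate from each of groups $1,\dots,j$. Since $cr<r+2$, equation (4) shows that (5) holds for every $r$-transversal.

Let $\nu(x)=\Pr[x\in S\mid\omega]/p$. This is the density of $(\omega,x)$ under $P_1$ relative to $P_0$. Let $\nu_E$ be its average over the coordinates in $E$. If $g$ does not depend on $x_E$, then $\mathbb E_1g=\mathbb E_0[\nu_Eg]$. So for any event $\mathcal E$ that does not depend on $x_E$,
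$$P_1[\nu_E(x)<e^t]\le P_1[\neg\mathcal E]+e^tP_0[\mathcal E].\tag{6}$$

We show by downward induction that every $j$-transversal $E$ satisfies
$$P_1[\nu_E(x)<e^{t_j}]\le\gamma_j,\qquad\text{where }\gamma_j=4\cdot3^{r-j}\sqrt{\alpha_0}.\tag{7}$$
For $j=r$, apply (5) and (6) to the event $A(x^E)=1$.

Assume (7) for some $j\ge1$, and fix a $(j-1)$-transversal $E$. Number the coordinates of group $j$ as $1,\dots,w_j$. Define
$$B_i=\mathbf 1[\nu_{E\cup\{i\}}(x)\ge e^{t_j}],\qquad G_i=\prod_{i'\le i}(1+e^{t_j}B_{i'}),\qquad G_0=1.$$
Then $1\le G_i\le e^{2w_jt_j}$. Let $G^z_{i-1}$ be $G_{i-1}$ with coordinate $i$ set to $z$. Neither $B_i$ nor $G^z_{i-1}$ depends on the coordinates in $E\cup\{i\}$, so
$$\mathbb E_0[e^{t_j}B_iG_{i-1}]=\operatorname*{avg}_z\mathbb E_0[e^{t_j}B_iG^z_{i-1}]\le\operatorname*{avg}_z\mathbb E_0[\nu_{E\cup\{i\}}G^z_{i-1}]=\operatorname*{avg}_z\mathbb E_1G^z_{i-1}.$$

The function $G^z_{i-1}$ is specified by fewer than $w_j$ Boolean functions, each of which ignores $E$ and two coordinates of group $j$. It thus has a description of $b$ bits, where
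$$\frac bn\le\frac{w_j|\Omega|}{n\,q_1\cdots q_{j-1}q_j^2}=\frac{w_j\,q_{j+1}\cdots q_r}{\alpha\,q_j}\le e^{-2w_jt_j}.$$
Lemma 6.2, applied to $e^{-2w_jt_j}G^z_{i-1}$, gives $\mathbb E_1G^z_{i-1}\le2\,\mathbb E_0G^z_{i-1}+1$. Hence
$$\mathbb E_0G_i\le3\,\mathbb E_0G_{i-1}+1\le4\,\mathbb E_0G_{i-1},$$
and $\mathbb E_0G_{w_j}\le4^{w_j}$.

Let $\mathcal E$ be the event $\sum_iB_i\ge w_j/2$. We may assume $t_j\ge a/2\ge6$. Markov's inequality, applied to $G_{w_j}$ and to $\sum_i(1-B_i)$, gives
$$P_0[\mathcal E]\le4^{w_j}e^{-w_jt_j/2}\le e^{-2t_{j-1}},\qquad P_1[\neg\mathcal E]\le2\gamma_j.$$
By (6), $P_1[\nu_E(x)<e^{t_{j-1}}]\le2\gamma_j+e^{-t_{j-1}}\le\gamma_{j-1}$. This completes the induction.

At $j=1$, the event $\mathcal E$ is a $2t_0$-test, and Lemma 6.3 applies. □

### 6.3. Arbitrary gaps

With a larger gap, $S$ must be sparser, and ignoring two coordinates no longer gives a short description. We instead condition on the answers to queries that have many coordinates replaced by reference symbols. These answers have a short description, and given them, the bits $A(x^E)$ are only weakly dependent.

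We use the following case of the tail bound of Gavinsky et al. [21]. Suppose $N$ bits are functions of independent variables, and each variable affects at most $\Delta$ of the bits. If their average has mean $\rho<1/2$, then it is at least $1/2$ with probability at most
$$e^{-\mathrm{KL}(1/2\,\|\,\rho)N/\Delta}\le(4\rho)^{N/(2\Delta)}.\tag{8}$$

*Proof of Theorem 6.1 for $cr\ge r+2$.* Put $\ell=2h+3$, $w=\lfloor\kappa\lambda^{1/(r+1)}\rfloor$ and $t=aw^r=\Theta(\Gamma)$. We may assume $w>\ell$. Define
$$N_r=\lceil e^{3t}\rceil,\qquad N_{j+1}=N_j^{2\ell+1}\quad(r\le j\le\ell),\qquad q=(2wN_{\ell+1})^2.$$
Take $\Omega_0=[q]^w$ and $p=\alpha q^{-h}$. Since $\ln q=O(t)$, we have $\ln|\Omega_0|=O(aw^{r+1})\le\ln k$ for small $\kappa$. The dimension is $e^{O(\Gamma)}$.

Let $|E|=r$ and $g=\lfloor(h-r)/2\rfloor$. By (4), at most $w^gq^{r+g}\le q^h$ points are within distance $cr$ of $x^E$. So (5) holds.

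*Reference symbols.* Draw independent uniform strings $z^{j,i}\in[q]^w$ for $r<j\le\ell+1$ and $1\le i\le N_j$. Write $z$ for the whole collection, and add it to $\omega$. Let $\mathbf m=(m_{r+1},\dots,m_{\ell+1})$ with $0\le m_j\le N_j$. Let $\mathcal Z_j$ be the list consisting of the all-star string and all $z^{j',i}$ with $j'\le j$ and $i\le m_{j'}$. Its length is at most $2N_j$. The symbols of these strings in a given coordinate are the *level-$j$ reference symbols* of that coordinate.

We define two kinds of random variables.

- For $F\subseteq[w]$ with $r\le|F|\le\ell$, let $V_F$ list the answers $A(y)$, where $y$ equals $x$ outside $F$ and ranges over all choices of level-$|F|$ reference symbols on $F$. In particular, $V_E=A(x^E)$ when $|E|=r$.
- Let $\Phi$ list the answers to all $y\in[M]\times([q]\cup\{*\})^w$ that have level-$(\ell+1)$ reference symbols in at least $\ell+1$ coordinates.

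The table $\Phi$ does not depend on $x$. Since $w\le q$ and $q\ge1/\alpha$, its length $b$ satisfies
$$b\le M(2wN_{\ell+1})^{\ell+1}(q+1)^{w-\ell-1}\le e\,|\Omega|\,q^{-h-2}\le e\alpha n.\tag{9}$$

*Choosing $\mathbf m$.* All entropies are in nats and are taken under $P_0$. For $|F|=j$, put
$$\eta_F(\mathbf m)=H\big(V_F\mid x,z,\Phi,(V_{F'})_{F'\supsetneq F}\big).$$
Suppose $m_{j+1}<N_{j+1}$, and let $\mathbf m^+$ be $\mathbf m$ with $m_{j+1}$ increased by one. We claim that
$$H\big(V_F\mid x,z,\Phi,(V_{F'})_{F'\ne F,\ |F'|\ge j}\big)\ge\eta_F(\mathbf m^+).\tag{10}$$

Let $z^*$ be the reference string added in $\mathbf m^+$. Exchange $x_F$ with $z^*_F$. Under $P_0$ the pair $(x,z)$ is uniform and independent of $A$, so the exchange preserves the joint law, and hence the left side of (10). It leaves $V_F$ and $\Phi$ unchanged.

After the exchange, each entry of $V_{F'}$ is the answer to a query that equals $x$ outside $F\cup F'$, equals $z^*$ on $F\setminus F'$, and has level-$|F'|$ reference symbols on $F'$. We have $|F\cup F'|\ge\max(j+1,|F'|)$. For the vector $\mathbf m^+$, this answer is therefore an entry of $V_{F\cup F'}$, or of $\Phi$ if $|F\cup F'|>\ell$. So the exchanged conditioning variables are functions of those in $\eta_F(\mathbf m^+)$. As $V_F$ is the same for $\mathbf m$ and $\mathbf m^+$, (10) follows.

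Now choose the $m_j$ independently and uniformly from $\{0,\dots,N_j-1\}$. The average of $\eta_F(\mathbf m)-\eta_F(\mathbf m^+)$ over $m_{j+1}$ telescopes, and is at most $H(V_F)/N_{j+1}\le(2N_j)^j/N_{j+1}$. Since $2w\le N_r$, we can fix $\mathbf m$ with
$$\sum_F\big(\eta_F(\mathbf m)-\eta_F(\mathbf m^+)\big)\le\sum_{j=r}^{\ell}\frac{(2wN_j)^j}{N_{j+1}}\le\frac\ell{N_r}\le e^{-2t},\tag{11}$$
where $\mathbf m^+$ depends on $|F|$.

*A model with limited dependence.* Define a law $\tilde P$ as follows. Draw $(x,z,\Phi)$ as under $P_0$. Then generate the $V_F$ in order of decreasing $|F|$. Each is drawn, with fresh randomness $\xi_F$, from its $P_0$-conditional law given $(x,z,\Phi)$ and $(V_{F'})_{F'\supsetneq F}$. On conditions of probability zero, use any law.

By the chain rule, the divergence $\mathrm{KL}(P_0\|\tilde P)$ on these variables equals
$$\sum_F\big(\eta_F(\mathbf m)-H(V_F\mid x,z,\Phi,\text{all earlier }V_{F'})\big).$$
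By (10) and (11), this is at most $e^{-2t}$. Pinsker's inequality bounds the total variation distance by $e^{-t}$.

Under $\tilde P$, given $(x,z,\Phi)$, a bit $V_E$ with $|E|=r$ is a function of the $\xi_F$ with $F\supseteq E$. Each $\xi_F$ affects at most $2^\ell$ of these bits.

*The test.* Let $\bar V$ be the average of these $\binom wr$ bits, and let $\rho(x,z,\Phi)$ be its conditional mean under $\tilde P$. Define
$$\mathcal E=\{\bar V\ge1/2\ \text{ and }\ \rho\le\sqrt\alpha\}.$$
By (8),
$$P_0[\mathcal E]\le(4\sqrt\alpha)^{\binom wr/2^{\ell+1}}+e^{-t}=e^{-\Omega(t)}.$$

By (5), $P_1[\bar V<1/2]\le4\alpha_0$. Also $\mathbb E_0\rho=\tilde{\mathbb E}\bar V\le2\alpha+e^{-t}\le3\alpha$, so $P_0[\rho>\sqrt\alpha]\le3\sqrt\alpha$. For fixed $z$, the function $\rho(\cdot,z,\Phi)$ is specified by $\Phi$. Lemma 6.2 and (9) thus give
$$P_1[\rho>\sqrt\alpha]\le6\sqrt\alpha+e\alpha.$$
Hence $P_1[\mathcal E]\ge1/2$. So $\mathcal E$ is an $\Omega(\Gamma)$-test, and Lemma 6.3 applies for large $\lambda_0$. □

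### 6.4. Growing radius

For $r\ge r_0$, repeating every coordinate $\lfloor r/r_0\rfloor$ times turns a representation with parameters $(r,c)$ into one with parameters $(r_0,2c)$. We use this reduction in both statements below.

**Proposition 6.4.** *Fix $c\ge1$. If $r\ge\ln k$, $\alpha\le1/3$, $\delta$ is at most a small constant depending on $c$, and $d$ is sufficiently large, then every DPDS-representation has $\varepsilon=\Omega(L)$.*

*Proof.* After doubling $c$, we may assume $r=\lceil\ln k\rceil$. As in Section 6.1, we may assume $\alpha\le\alpha_0$ and $\lambda>\lambda_0$, with constants depending only on $c$. Then $k$ is large and $1/k\le\alpha$.

Run the same experiment on $\Omega=\{0,1\}^{d_0}$, where $d_0=\lceil16cr\rceil$ and $p=\alpha_0k/2^{d_0}$. Lemmas 6.2 and 6.3 still hold. Obtain $x'$ from $x$ by flipping each bit with probability $r/(2d_0)$, and put $f(x)=\mathbb E[A(x')\mid\omega,x]$.

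By a Chernoff bound, $D(x,x')>r$ has probability at most $e^{-r/6}\le\alpha_0$. Under $P_0$, the point $x'$ is within distance $d_0/4\ge cr$ of $S$ with probability at most $ke^{-d_0/8}\le\alpha$. Hence $\mathbb E_1f\ge1-3\alpha_0$ and $\mathbb E_0f\le2\alpha$.

Let $g$ be the Fourier expansion of $f$ up to degree $\kappa d_0$, with coefficients rounded to multiples of $1/k$. For small $\kappa$ there are at most $\sqrt k$ coefficients, so $g$ has a description of $O(\sqrt k\log k)$ bits. The noise multiplies coefficients of degree $j$ by $(1-r/d_0)^j$, so $\|f-g\|_2\le k^{-\Omega(1)}$.

The event $\{f\ge1/2,\ g\le1/4\}$ therefore has $P_0$-probability $k^{-\Omega(1)}$. Also
$$P_0[g>1/4]\le P_0[f>1/8]+k^{-\Omega(1)}\le16\alpha+k^{-\Omega(1)}.$$
Lemma 6.2 gives $P_1[g>1/4]\le1/4$ for large $k$, while $P_1[f<1/2]\le6\alpha_0$. The event is thus an $\Omega(\ln k)$-test, and $L\le2\ln k$. □

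**Corollary 6.5.** *Fix $c\ge3$ and $\alpha\le1/3$, and let $\delta=o(1)$ as $k\to\infty$. Uniformly over all $r\ge1$, the least privacy parameter achievable in every dimension is $(\log k)^{r/(r+1)+o(1)}$.*

*Proof.* Fix $r_0$. For $r\le r_0$, use Theorems 5.5(ii) and 6.1. For $r>r_0$, the reduction above and Theorem 5.5(iii) place the answer between $\Omega(L^{r_0/(r_0+1)})$ and $O(L)$. Since $r_0$ is arbitrary, the claim follows. □

## 7. Future work

### 7.1. Intermediate gaps

For $r+2\le cr<3r-2$, we know only that the exponent lies between $r/(r+1)$ and $1-2^{-r}$. The first open case is $r=3$ with $cr=5$.

### 7.2. Lower-order factors

The bounds $\bar\Gamma$ and $\Gamma$ agree up to a constant when $\alpha\le1/\ln k$. For constant $\alpha$ they differ by a factor of order $(\log\log k)^{1/(r+1)}$, which comes from searching $Q^{O(1)}$ names and sets in table $\mathcal A$. We have also not optimized the dependence of the constants on $r$, so the smallest radius at which $\Omega(\log k)$ becomes necessary is open.

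## 8. Conclusion

At fixed radius and constant error, private distance-sensitive membership in high dimension costs a fractional power of $\log k$, both in privacy and in bits per element. The exponent is $1-2^{-r}$ when $cr<r+2$ and $r/(r+1)$ when $cr\ge3r-2$. For fixed $c$, the logarithmic cost in [1] is avoidable at every fixed radius and necessary once $r\ge\ln k$.
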